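# An Iterated-Logarithm Barrier for Common and Distinctive Pattern Analysis in the Spectral Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Common and distinctive pattern analysis (CDPA) extracts from two datasets a matrix that reflects both their shared latent factors and the shared part of their loadings. Its existing theory fixes the ranks and gives one error bound for the Frobenius and spectral norms. We show that the two norms behave differently when the number $s$ of common factors grows. Consider well-conditioned signals of equal rank $r\ge 2s$, with matched rows and nonzero canonical correlations bounded away from zero. Under a perturbation of size $\varepsilon$, the worst-case scaled spectral-norm change of the common pattern has exact order $\varepsilon\log(2+\min\{s,\log(1/\varepsilon)\})$. For large $s$ and small $\varepsilon$, the same loss is forced on every symmetric, rotation-equivariant rule that splits two loading bases, within their span, into a common part and nearly orthogonal distinctive parts. We then determine the minimax rate for these signals in a high-dimensional Gaussian factor model with known ranks, and show that the original CDPA estimator attains it. The rate contains the iterated logarithm, multiplied by the permitted correlation between the noise of one dataset and the factors of the other.

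## 1 Introduction

Studies in genomics and neuroimaging often record two large sets of variables on the same subjects and ask what the sets have in common. Methods such as JIVE [1], AJIVE [2] and decomposition-based canonical correlation analysis (D-CCA) [3] answer in terms of shared latent factors. The common and distinctive pattern analysis (CDPA) of Shu and Qu [4] adds a second step. It splits the two loading spaces of the shared factors into a common part and two orthogonal distinctive parts, and builds a single common-pattern matrix from the result.

For fixed ranks and separated principal angles, Theorem 2 of [4] bounds the scaled squared error of the CDPA estimator by $O_P(\delta_\theta)$, where $\delta_\theta\ge n^{-1/2}$ for sample size $n$. The bound is the same in the Frobenius and spectral norms, and the same as that for D-CCA. Later work extends D-CCA to several datasets [5] and to other decompositions [6]. Minimax theory is available for the shared subspace of the JIVE model [7, 8], where the common directions lie exactly in both signal spaces. It does not cover the CDPA target, which depends nonsmoothly on all the principal angles.

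We determine how far the spectral-norm bound for CDPA can be improved, uniformly in the ranks. Throughout, the rows are already matched, the two signals have the same rank $r$ and bounded condition numbers, and their $s$ nonzero canonical correlations are bounded away from zero. The lower bounds for the common pattern assume $2s\le r$. Three questions arise.

(i) *Can the loading step be made Lipschitz?* It cannot. Every symmetric, rotation-equivariant splitting that stays in the span of the loadings and has nearly orthogonal distinctive parts loses a factor of order $\log\min\{s,\log(1/\varepsilon)\}$ at scale $\varepsilon$. Equivariance is not needed when the dimension is at least $s/\varepsilon$ (Theorem 1).

(ii) *How stable is CDPA itself?* It loses exactly this factor in the spectral norm and nothing in the Frobenius norm. No separation of the angles is needed (Theorem 2).

(iii) *Is the loss visible statistically?* In a Gaussian model with known ranks, dimension $p\gtrsim n$ and signal eigenvalues of order $\lambda$, the minimax scaled error has order
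$$
\sqrt{\frac rn}+\sqrt{\frac p{n\lambda}}+\frac{\gamma}{\sqrt\lambda}\log\big(2+\min\{s,\log\lambda\}\big)
$$
whenever this quantity is small (Theorem 3). Here $\gamma\in[0,1]$ bounds the covariance between the noise of one dataset and the factors of the other, which the model of [4] leaves unrestricted.

The closest mathematical precedent concerns the matrix absolute value. Kato [9] showed that it is not Lipschitz in the operator norm. Aleksandrov and Peller [10] found its sharp modulus $\varepsilon\log\log(1/\varepsilon)$, together with a bound that is logarithmic in the number of eigenvalues. We express CDPA through four absolute values, and our deterministic upper bounds rest on their multiplier estimate.

Two further ingredients are needed. First, the lower bound in (i) concerns arbitrary rules, which need not be spectral functions or even continuous. Its proof combines triangular truncation [11] with averaging ideas of Rudin [12] and Lindenstrauss [13]. Second, the upper bound in (iii) requires showing that sampling fluctuations, unlike bias, are not amplified.

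Section 2 recalls CDPA and derives a closed form for it. Section 3 states the main results, Section 4 describes the hard instances, and Section 5 discusses limitations. The proofs are in the Appendix.

## 2 Preliminaries

For $k=1,2$, the columns of $Y_k=X_k+E_k\in\mathbb R^{p\times n}$ are i.i.d. copies of a mean-zero vector $y_k=x_k+e_k$. Each $\Sigma_k=\operatorname{cov}(x_k)$ has rank $r$, and $\operatorname{cov}(x_1,x_2)$ has rank $s\ge1$. We write
$$
x_k=\sqrt\lambda\,A_kg,\qquad A_k\in\mathbb R^{p\times 2r},\qquad \operatorname{cov}(g)=I_{2r}.
$$
Fix $\kappa\ge2$. Let $\mathcal A$ be the set of such pairs $A=(A_1,A_2)$ whose nonzero singular values lie in $[1,\kappa]$ and whose nonzero canonical correlations are at least $1/\kappa$.

**Notation.** The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The norm of a pair is the larger of its two norms, and matrices multiply pairs componentwise. For symmetric $M$, let $|M|=(M^2)^{1/2}$. Projectors are orthogonal, a *frame* is a matrix with orthonormal columns, and $[M;N]$ denotes vertical stacking. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\kappa$, and $O(\cdot)$ for matrices refers to the spectral norm. Put $a\wedge b=\min(a,b)$ and
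$$
\ell(\varepsilon)=\log\big(2+s\wedge\log(1/\varepsilon)\big),\qquad 0<\varepsilon\le1 .
$$

### 2.1 Common and distinctive pattern analysis

The common part of two unit vectors $v_1,v_2$ at angle $\theta\le\pi/2$ is defined in [3] as
$$
\{1-\tan(\theta/2)\}(v_1+v_2)/2. \tag{1}
$$
Subtracting it from $v_1$ and $v_2$ leaves two orthogonal vectors.

D-CCA applies (1) to the first $s$ pairs of canonical variables $(z_{1j},z_{2j})$ and obtains a vector $c_0$ of $s$ common factors. With $B_k=[\operatorname{cov}(x_k,z_{kj})]_{j\le s}$, its common-source and distinctive-source vectors are $c_k=B_kc_0$ and $d_k=x_k-c_k$.

CDPA applies (1) again, to the principal vectors of $\operatorname{colsp}(B_1)$ and $\operatorname{colsp}(B_2)$. Collect these vectors in $V_{B_1},V_{B_2}$ and their common parts in $C_B$. The common-pattern vector is
$$
c=\frac12\sum_{k=1}^2(\operatorname{tr}\Sigma_k)^{-1/2}\,C_BV_{B_k}^\top c_k .
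$$
The sample matrices of $c,c_k,d_k$ are denoted by $C,C_k,D_k$.

The estimator $\widehat X_k$ used in [4] keeps the top $r$ singular triples of $Y_k$. It replaces each singular value $\sigma_j$ by $(\sigma_j^2-\tau_kp)_+^{1/2}$, where $\tau_k=\sum_{j>r}\sigma_j^2/(np-nr-pr)$. Running the construction above on $\widehat X_1,\widehat X_2$, with the top $s$ sample canonical pairs, gives $\widehat C,\widehat C_k,\widehat D_k$.

### 2.2 A closed form

For projectors $P_1,P_2$ of equal rank, define
$$
\Gamma(P_1,P_2)=(K+|K|)(I+|J|+|K|)^{-1},\qquad J=P_1-P_2,\quad K=P_1+P_2-I. \tag{2}
$$
For $A\in\mathcal A$, let $T_k$, $R_k$ and $P_k$ project onto the column spaces of $A_k^\top$, $T_kT_{3-k}$ and $A_kR_k$, respectively. Set
$$
\mathcal C_k(A)=A_k\Gamma(R_1,R_2),\qquad
\mathcal C(A)=\Gamma(P_1,P_2)\,\bar A\,\Gamma(R_1,R_2),\qquad
\bar A=\frac12\sum_{k=1}^2\frac{A_k}{\|A_k\|_F}. \tag{3}
$$

**Proposition 1.** *The matrix $\Gamma(P_1,P_2)$ has norm at most one and maps both members of each pair of principal vectors to their common part (1). Moreover, $c_k=\sqrt\lambda\,\mathcal C_k(A)g$ and $c=\mathcal C(A)g$.*

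Thus CDPA shrinks the average scaled signal once on the factor side and once on the loading side. Each scaled signal $A_k/\|A_k\|_F$ has spectral norm of order $r^{-1/2}$, so we multiply spectral-norm errors of $\mathcal C$ by $\sqrt r$.

## 3 The Iterated-Logarithm Barrier

### 3.1 Splitting two loading spaces

Call a pair $Q=(Q_1,Q_2)$ of $p\times s$ frames *aligned* if $Q_1^\top Q_2$ is symmetric positive definite. After a common rotation of the columns, an aligned pair consists of principal vectors.

**Definition 1.** An *$\varepsilon$-splitting rule* is a Borel map $\mathcal S$ from aligned pairs to $\mathbb R^{p\times s}$ such that

- (S1) $\mathcal S(Q_1,Q_2)=\mathcal S(Q_2,Q_1)$;
- (S2) $\operatorname{colsp}\mathcal S(Q)\subset\operatorname{colsp}[Q_1,Q_2]$;
- (S3) $\|(Q_1-\mathcal S(Q))^\top(Q_2-\mathcal S(Q))\|\le\varepsilon$.

It is *equivariant* if $\mathcal S(OQ)=O\mathcal S(Q)$ for every orthogonal $O$.

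Conditions (S2) and (S3) are the span constraint and a relaxation of the orthogonality constraint that CDPA takes from D-CCA. Condition (S1) excludes the trivial choice $\mathcal S(Q)=Q_1$. By Proposition 1, the rule used by CDPA is
$$
\mathcal S_0(Q)=\Gamma(Q_1Q_1^\top,Q_2Q_2^\top)(Q_1+Q_2)/2 .
$$
It is an equivariant $0$-splitting rule.

**Theorem 1.** *Let $p\ge2s$ and $0<\varepsilon\le1/2$.*

(i) *Let $\mathcal S$ be an $\varepsilon$-splitting rule. Put $\mu=s\wedge\log(1/\varepsilon)$ if $\mathcal S$ is equivariant, and $\mu=s\wedge\log(1/\varepsilon)\wedge\log(p/s)$ otherwise. If $\mu$ exceeds an absolute constant, there are aligned pairs with*
$$
\|Q-Q'\|\le\varepsilon\qquad\text{and}\qquad\|\mathcal S(Q)-\mathcal S(Q')\|\gtrsim\varepsilon\log\mu .
$$

(ii) *All aligned pairs with $\|Q-Q'\|\le\varepsilon$ satisfy $\|\mathcal S_0(Q)-\mathcal S_0(Q')\|\lesssim\varepsilon\,\ell(\varepsilon)$.*

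**Remark 1.** The CDPA rule is therefore optimal in order among equivariant rules. Since (S3) tolerates an error $\varepsilon$, smoothing (1) at the scale of the perturbation does not remove the loss.

### 3.2 Stability of the common pattern

**Theorem 2.** *Let $0<\varepsilon\le1/2$.*

(i) *If $A,A'\in\mathcal A$ and $\|A-A'\|\le\varepsilon$, then*
$$
\sqrt r\,\|\mathcal C(A)-\mathcal C(A')\|\lesssim\varepsilon\,\ell(\varepsilon),\qquad
\|\mathcal C(A)-\mathcal C(A')\|_F\lesssim\varepsilon .
$$

(ii) *If $2s\le r\le p$, there are $A,A'\in\mathcal A$ with $\|A-A'\|\le\varepsilon$ such that*
$$
\max_k\|\mathcal C_k(A)-\mathcal C_k(A')\|\le\varepsilon,\qquad
\sqrt r\,\|\mathcal C(A)-\mathcal C(A')\|\gtrsim\varepsilon\,\ell(\varepsilon).
$$

In part (ii) the D-CCA output is stable. The amplification comes entirely from the step that CDPA adds.

### 3.3 Estimation

Let $\lambda\ge1$ and $\gamma\in[0,1]$, and define
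$$
\delta=\sqrt{\frac rn}+\sqrt{\frac p{n\lambda}},\qquad
\delta_*=\delta+\frac{\gamma}{\sqrt\lambda}\,\ell(1/\lambda).
$$

**Assumption 1.**

- (I) The vector $(g,e_1,e_2)$ is jointly Gaussian, and $A\in\mathcal A$.
- (II) For $k=1,2$, we have $\|\operatorname{cov}(e_k)\|\le1$, $\operatorname{cov}(e_k,x_k)=0$ and $\|\operatorname{cov}(e_k,g)\|\le\gamma$.
- (III) We have $p\ge n/\kappa$, and $\delta_*$ is below a sufficiently small constant depending on $\kappa$.

The value $\gamma=0$ makes the noises independent of both signals, while $\gamma=1$ imposes no restriction across datasets. The two noises may be correlated with each other in either case. For an estimator $\widetilde C$, let
$$
\operatorname{err}(\widetilde C)=\big(\sqrt{r/n}\,\|\widetilde C-C\|\big)\wedge1 .
$$

**Theorem 3.** *Fix $(n,p,r,s,\lambda,\gamma)$, and let suprema range over the models satisfying Assumption 1.*

(i) *The CDPA estimator with the true ranks satisfies $\sup\mathbb E\operatorname{err}(\widehat C)\lesssim\delta_*$.*

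(ii) *If $2s\le r$, then $\inf_{\widetilde C}\sup\mathbb E\operatorname{err}(\widetilde C)\gtrsim\delta_*$. This remains true if $\operatorname{cov}(e_k)=I_p$, all nonzero eigenvalues of $\Sigma_k$ equal $\lambda$, and all nonzero canonical correlations equal $1/2$.*

(iii) *After truncation at one, $n^{-1/2}\|\widehat C-C\|_F$ and $(n\lambda)^{-1/2}\|\widehat X_k-X_k\|$ have expectations $O(\delta)$. So do $(n\lambda)^{-1/2}\|\widehat C_k-C_k\|$ and $(n\lambda)^{-1/2}\|\widehat D_k-D_k\|$ if all canonical correlations are at most $1-1/\kappa$.*

**Remark 2.** Before truncation, $\operatorname{err}^2$ has the order of the scaled squared error in [4]. For fixed ranks and white noise, their rate is
$$
\delta_\theta\asymp\{n^{-1/2}+\sqrt{p\log p/(n\lambda)}\}\wedge1 .
$$
In the Gaussian case, part (i) replaces their $O_P(\delta_\theta)$ by $O_P\{1/n+p/(n\lambda)\}$, which is $O_P(\delta_\theta^2)$. Part (ii) identifies what must be added when the ranks grow.

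## 4 Hard Instances

Let $2s\le r\le p$. The lower bounds in Theorems 2 and 3 use two setups.

*Setup 1.* Take a $p\times r$ frame $V$ and an aligned pair $Q$ of $r\times s$ frames. Put $\Theta=Q_1Q_2^\top/2$ and
$$
A_1=V\big[(I-\Theta\Theta^\top)^{1/2},\ \Theta\big],\qquad A_2=V[0,\ I_r].
$$
Let $g,e_1,e_2$ be independent standard Gaussian vectors.

The vectors $f_k=V^\top A_kg$ are standard Gaussian with $\operatorname{cov}(f_1,f_2)=\Theta$. Hence $A\in\mathcal A$, the canonical variables are the entries of $Q_k^\top f_k$, their correlations equal $1/2$, and $B_k=\sqrt\lambda VQ_k$. Define
$$
a_0=\tfrac{\sqrt3-1}2,\qquad \Xi=\big[\tfrac12Q_1^\top,\ \tfrac{\sqrt3}2Q_2^\top\big].
$$
Then $\Xi\Xi^\top=I_s$ and $\Xi g=(Q_1^\top f_1+Q_2^\top f_2)/\sqrt3$. Formula (1) at $\theta=\pi/3$ gives $c_0=a_0\Xi g$, so
$$
\mathcal C_k(A)=a_0VQ_k\Xi,\qquad \sqrt r\,\mathcal C(A)=a_0V\mathcal S_0(Q)\,\Xi . \tag{4}
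$$
Use primes for the objects built from the same $V$ and another pair $Q'$. Since $(I-\Theta\Theta^\top)^{1/2}=I-(1-\sqrt3/2)Q_1Q_1^\top$,
$$
\|Q-Q'\|\le t\quad\Longrightarrow\quad\|\Theta-\Theta'\|\le t,\quad\|\Xi-\Xi'\|\le t,\quad\|A-A'\|\le2t. \tag{5}
$$

*Setup 2.* Suppose $\|Q-Q'\|\le\gamma/(2\sqrt\lambda)$, and define
$$
N=\sqrt\lambda\,V(\Theta-\Theta')\big[-\Theta'^\top(I-\Theta'\Theta'^\top)^{-1/2},\ I_r\big].
$$
Then
$$
\|N\|\le\gamma,\qquad NA_1'^\top=0,\qquad NA_2'^\top=\sqrt\lambda\,V(\Theta-\Theta')V^\top .
$$
With independent standard Gaussian vectors $g',\zeta,e_2'$, let
$$
x_k'=\sqrt\lambda A_k'g',\qquad e_1'=Ng'+(I-NN^\top)^{1/2}\zeta .
$$
This model satisfies (I) and (II), with $\operatorname{cov}(e_k')=I_p$.

In both setups, $\operatorname{cov}(y_k)=\lambda VV^\top+I_p$ and $\operatorname{cov}(y_1,y_2)=\lambda V\Theta V^\top$. The observations therefore have the same law, although one common pattern is built from $Q$ and the other from $Q'$.

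For a concrete case of Theorem 3, take $p=n$, $\lambda=n^{3/4}$, $s=\lceil\log n\rceil$, $r=2s$, and nonzero canonical correlations equal to $1/2$. The signals and the D-CCA matrices are estimated with scaled spectral-norm error $O(n^{-3/8})$. The minimax error for the common pattern has order $n^{-3/8}$ when $\gamma=0$, and order $n^{-3/8}\log\log n$ when $\gamma=1$.

## 5 Discussion

Requiring orthogonal distinctive loadings costs an iterated logarithm in the spectral norm, and CDPA pays no more than this. The factor grows very slowly and our constants are not optimized, so it is a limit on uniform guarantees and is unlikely to be visible in simulations. For practice, the useful conclusion is that the estimator of [4] is rate-optimal under Assumption 1 with $2s\le r$, without any separation of the angles.

Several cases remain open here. The statistical results assume Gaussian data, known ranks and a given row matching. For $r/2<s\le r$ we prove only the upper bounds in Theorems 2 and 3. Theorem 1 also does not decide whether a non-equivariant rule can do better when $p$ is comparable to $s$.

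## Appendix: Theoretical Proofs

### A.1 Proof of Proposition 1

Let $(v_{1j},v_{2j})$ be the principal vectors of $P_1,P_2$, with angles $\theta_j$. Their spans are mutually orthogonal and invariant under both projectors. On the joint orthogonal complement, $K=-I$ and $\Gamma=0$. On the $j$-th span,
$$
|J|=\sin\theta_j\,I,\qquad |K|=\cos\theta_j\,I,\qquad K(v_{1j}\pm v_{2j})=\pm\cos\theta_j\,(v_{1j}\pm v_{2j}).
$$
Thus $\Gamma$ annihilates $v_{1j}-v_{2j}$ and multiplies $v_{1j}+v_{2j}$ by
$$
\frac{2\cos\theta_j}{1+\sin\theta_j+\cos\theta_j}=1-\tan(\theta_j/2)\in[0,1].
$$
This proves the first assertion.

The canonical variables are $z_{kj}=u_{kj}^\top g$, where $u_{kj}$, $j\le r$, are the principal vectors of $T_1,T_2$. Those with $j\le s$ span the range of $R_k$, and the others are annihilated by $\Gamma(R_1,R_2)$. Inserting $A_k=\sum_jA_ku_{kj}u_{kj}^\top$ gives $c_k=\sqrt\lambda\,\mathcal C_k(A)g$.

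Finally, $P_k$ projects onto $\operatorname{colsp}(B_k)$, which contains $c_k$. We also have $C_BV_{B_k}^\top=\Gamma(P_1,P_2)P_k$ and $\operatorname{tr}\Sigma_k=\lambda\|A_k\|_F^2$. The formula for $c$ follows. ∎

### A.2 Auxiliary lemmas

Let $M$ be symmetric with eigenvalues $a_i$. By the Daleckii–Krein formula [14, Ch. V], the derivative $\mathcal D$ of $M\mapsto\varphi(M)$ is a Schur multiplier. In an eigenbasis of $M$, it multiplies entry $(i,j)$ by the divided difference of $\varphi$ at $a_i,a_j$. In particular, $\|\mathcal DZ\|_F\le\sup|\varphi'|\,\|Z\|_F$. The first lemma is standard.

**Lemma 1.** *If $\varphi''(x)=\int e^{itx}\nu(t)\,dt$ with $\nu\in L^1$, then for symmetric $M,Z$,*
$$
\|\varphi(M+Z)-\varphi(M)-\mathcal DZ\|\le\tfrac12\|\nu\|_{L^1}\|Z\|^2 .
$$
*If $\varphi\in C_c^\infty$, then also $\|\mathcal DZ\|\le C_\varphi\|Z\|$, with $C_\varphi$ depending only on $\varphi$.*

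*Proof.* By Duhamel's formula, the first two derivatives of $u\mapsto e^{it(M+uZ)}$ have norms at most $|t|\|Z\|$ and $t^2\|Z\|^2$. Up to an affine function,
$$
\varphi(x)=\int(1+itx-e^{itx})\,t^{-2}\nu(t)\,dt,
$$
which gives the first bound. Fourier inversion of $\varphi$ gives the second. ∎

The spectral-norm estimate in part (b) below is essentially that of [10]. We include a proof of the form that we need.

**Lemma 2.** *Let $M$ be symmetric with $\|M\|\le1$ and at most $2s+1$ distinct eigenvalues. For $0<\varepsilon\le1$, let $\mathcal D_M$ be the derivative at $M$ of $\varphi(x)=(x^2+\varepsilon^2)^{1/2}$.*

(a) *For symmetric $Z$, $\ \big\||M+Z|-|M|-\mathcal D_MZ\big\|\le2\varepsilon+\|Z\|^2/(2\varepsilon)$.*

(b) *$\|\mathcal D_MZ\|_F\le\|Z\|_F$ and $\|\mathcal D_MZ\|\lesssim\ell(\varepsilon)\|Z\|$.*

(c) *If $M$ acts as a scalar on the range of a projector $\Pi$, then $\mathcal D_M(Z\Pi)$ and $\mathcal D_M(\Pi Z)$ have norms at most $\|Z\|$.*

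*Proof.* The function $\varphi''(x)=\varepsilon^2(x^2+\varepsilon^2)^{-3/2}$ is a positive mixture of centered Gaussian functions. Hence $\nu\ge0$ and $\|\nu\|_{L^1}=\varphi''(0)=1/\varepsilon$. Since $0\le\varphi(x)-|x|\le\varepsilon$, Lemma 1 gives (a).

Put $w_i=\varphi(a_i)\in[\varepsilon,2]$. The divided differences are
$$
\frac{a_i+a_j}{w_i+w_j}=\frac{a_i}{w_i}\cdot\frac{w_i}{w_i+w_j}+\frac{w_j}{w_i+w_j}\cdot\frac{a_j}{w_j}\in[-1,1].
$$
This gives the Frobenius bound. It also gives (c), where the multiplier acts as multiplication on one side by a diagonal contraction.

It remains to bound the multiplier $w_i/(w_i+w_j)=\sigma(\xi_i-\xi_j)$, where $\xi_i=\log w_i$ and $\sigma(x)=1/(1+e^{-x})$. Write $\xi_i=k_i+\phi_i$ with $k_i\in\mathbb Z$ and $\phi_i\in[0,1)$. Then
$$
\sigma(\xi_i-\xi_j)-\sigma(k_i-k_j)=(\phi_i-\phi_j)\int_0^1\sigma'(k_i+u\phi_i-k_j-u\phi_j)\,du .
$$
The function $\sigma'(x)=\{2\cosh(x/2)\}^{-2}$ is positive definite with $\sigma'(0)=1/4$. So this difference has multiplier norm at most $1/2$.

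Each multiplier $1\{k_i-k_j=k\}$ is a contraction, and $\sum_{k\in\mathbb Z}|\sigma(k)-1\{k>0\}|<\infty$. We are left with $1\{k_i>k_j\}$. The $k_i$ take $q\le(2s+1)\wedge(2+\log(2/\varepsilon))$ distinct values. Number these values in increasing order in binary, and group the pairs by their first differing digit. Each group extracts a direct sum of submatrices, which is a contraction. The multiplier norm is thus at most $\lceil\log_2q\rceil\lesssim\ell(\varepsilon)$. ∎

The next lemma is the core of the lower bounds. It shows that no way of choosing an approximate factor of a Gram matrix is Lipschitz with a dimension-free constant.

**Lemma 3.** *Let $m$ exceed an absolute constant, and let $F$ map $\{M\in\mathbb R^{m\times m}:\|M\|\le1/2\}$ into $\mathbb R^{s\times m}$. Suppose that, for all $M,M'$ and all orthogonal $O$,*
$$
\|F(M)^\top F(M)-M^\top M\|\le e^{-m^2}, \tag{A1}
$$
$$
\|F(M)-F(M')\|\le L\|M-OM'\|+e^{-m^2}. \tag{A2}
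$$
*Then $L\ge\frac14\log m$.*

*Proof.* We may assume $L\le m$. Put
$$
\tau=m^{-20},\qquad S=\operatorname{diag}(\tau,\dots,\tau^m),\qquad h=\tau^{3m},
$$
so that $e^{-m^2}\le h^2$ for large $m$. By (A1), $\Omega=F(S)S^{-1}$ satisfies $\|\Omega\|^2\le1+\tau^{4m}$. For $\|Z\|\le m^9$, define
$$
\Delta(Z)=\{F(S+hZ)-F(S)\}/h,\qquad\psi(Z)=\Omega^\top\Delta(Z).
$$
By (A2), $\|\Delta(Z)\|=O(m^{10})$ and
$$
\|\psi(Z)-\psi(Z')\|\le\|\Omega\|\,(L\|Z-Z'\|+h). \tag{A3}
$$

*Step 1: $\psi$ nearly preserves the upper triangle.* Subtract (A1) at $S$ from (A1) at $S+hZ$ and divide by $h$. Since $F(S)^\top\Delta=S\psi$, this gives
$$
S(\psi(Z)-Z)+(\psi(Z)-Z)^\top S=O(hm^{20}).
$$
For $i<j$, divide entry $(i,j)$ by $\tau^i$ to obtain
$$
\psi_{ij}(Z)-Z_{ij}=O(\tau m^{10}+hm^{20}\tau^{-m})=O(m^{-10}). \tag{A4}
$$

*Step 2: $\psi$ nearly ignores the lower triangle.* Let $\Lambda$ be strictly lower triangular with entries in $[-1,1]$. The matrix $\eta=\Lambda S^{-1}-S^{-1}\Lambda^\top$ is antisymmetric, with $\|\eta\|\le2m\tau^{-m}$ and $\|\eta S-\Lambda\|\le m\tau$. Hence
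$$
e^{h\eta}(S+hZ)=S+h(Z+\Lambda)+O(hm\tau+h^2m^{10}\tau^{-2m}).
$$
The remainder is $O(hm\tau)$. Applying (A2) with the orthogonal matrix $e^{h\eta}$ gives
$$
\psi(Z+\Lambda)-\psi(Z)=O(m^{-18}) \tag{A5}
$$
whenever both terms are defined.

*Step 3: averaging.* Let $\mathsf H_{ij}=1/(j-i)$ for $i\ne j$, and $\mathsf H_{ii}=0$. Hilbert's inequality states that $\|\mathsf H\|\le\pi$. For an integer array $\xi=(\xi_{kl})_{k<l}$, let $Z(\xi)$ be strictly upper triangular with entries $\xi_{kl}\mathsf H_{kl}$.

Take the $\xi_{kl}$ independent and uniform on $\{-m^7,\dots,m^7\}$. Independently, take $a,b$ independent and uniform on $\{\pm1\}^m$. Define
$$
\Upsilon=\psi\big(Z(\xi)+\operatorname{diag}(a)\,\mathsf H\operatorname{diag}(b)\big)-\psi(Z(\xi)).
$$
All arguments of $\psi$ in this step have norm at most $m^9$. By (A3) and (A4),
$$
a^\top\Upsilon b\le m\|\Omega\|(\pi L+h),\qquad
\sum_{i<j}a_ib_j\Upsilon_{ij}=\sum_{i<j}\frac1{j-i}+o(1)\ge m\log m-O(m). \tag{A6}
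$$

Now fix $i\ge j$. Put $\phi(\xi)=\psi_{ij}(Z(\xi))$ and $\sigma=(a_kb_l)_{k<l}$. By (A5),
$$
\Upsilon_{ij}=\phi(\xi+\sigma)-\phi(\xi)+O(m^{-18}).
$$
Let $\partial_{kl}\phi$ be the forward difference in coordinate $(k,l)$, which is $O(m)$ by (A3). Changing one coordinate at a time gives
$$
\phi(\xi+\sigma)-\phi(\xi)=\sum_{k<l}a_kb_l\,\partial_{kl}\phi(\xi+\zeta^{kl}),
$$
where $\zeta^{kl}$ depends only on $\sigma$ and has entries in $\{0,\pm1\}$. The laws of $\xi+\zeta^{kl}$ and $\xi$ differ by at most $m^{-5}$ in total variation. Therefore
$$
\mathbb E(\Upsilon_{ij}\mid a,b)=\sum_{k<l}a_kb_l\,\mathbb E\,\partial_{kl}\phi(\xi)+O(m^{-2}).
$$
Since $(k,l)\neq(i,j)$, we have $\mathbb E(a_ib_ja_kb_l)=0$. Thus $\sum_{i\ge j}\mathbb E(a_ib_j\Upsilon_{ij})=O(1)$.

Taking expectations in (A6) now gives $(1+o(1))\pi L\ge\log m-O(1)$, which proves the lemma. ∎

### A.3 Proof of Theorem 1

(i) Let $\omega$ be the supremum of $\|\mathcal S(Q)-\mathcal S(Q')\|$ over aligned pairs with $\|Q-Q'\|\le\varepsilon$. Put
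$$
L=1+2\omega/\varepsilon,\qquad m=\lfloor\mu^{1/3}\rfloor,\qquad q=p-s .
$$
It suffices to prove $L\ge\frac14\log m$, so assume $L\le m$. Note that $m\le s\le q$ and $\varepsilon\le e^{-m^3}$.

For $M\in\mathbb R^{q\times m}$ with $\|M\|\le1/2$, let $\widetilde M=[M,0]\in\mathbb R^{q\times s}$ and
$$
Q_\pm(M)=\big[(I-\widetilde M^\top\widetilde M)^{1/2};\ \pm\widetilde M\big].
$$
This pair is aligned, because $Q_+^\top Q_-=I-2\widetilde M^\top\widetilde M$. The square root is $3^{-1/2}$-Lipschitz on symmetric matrices with eigenvalues at least $3/4$. Hence the upper block is 1-Lipschitz in $M$, and $Q_\pm$ is 2-Lipschitz.

Let $[F(M);N(M)]$ be the first $m$ columns of $(Q_++Q_-)/2-\mathcal S(Q_+,Q_-)$, where $F(M)$ has $s$ rows. Dividing the segment from $M$ to $M'$ into steps of length at most $\varepsilon/2$ gives
$$
\|[F(M);N(M)]-[F(M');N(M')]\|\le L(\|M-M'\|+\varepsilon). \tag{A7}
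$$
The first $m$ columns of $Q_\pm-\mathcal S$ are $[F;N\pm M]$. Taking the symmetric part in (S3) yields
$$
\|F^\top F+N^\top N-M^\top M\|\le\varepsilon, \tag{A8}
$$
and in particular $\|N\|\le1$. Conditions (S1) and (S2) give $N(-M)=N(M)$ and $\operatorname{colsp}N(M)\subset\operatorname{colsp}M$.

Now fix $M\in\mathbb R^{m\times m}$ with $\|M\|\le1/2$. For a uniformly distributed $q\times m$ frame $U$, put
$$
\Phi(U)=[F(UM);\ U^\top N(UM)].
$$
Its lower block is odd in $U$, so $\mathbb E\Phi=[\bar F(M);0]$ with $\bar F(M)=\mathbb EF(UM)$. Since $N(UM)=UU^\top N(UM)$, (A8) gives $\|\Phi^\top\Phi-M^\top M\|\le\varepsilon$. We claim that
$$
\mathbb E\|\Phi-\mathbb E\Phi\|_F^2\lesssim m^4e^{-m^3}. \tag{A9}
$$

If $\mathcal S$ is equivariant, applying the matrices $\operatorname{diag}(I_s,O)$ shows that $\Phi$ is constant, and (A9) is trivial. Otherwise $s/q\le2e^{-m^3}$, and (A7) gives
$$
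\|\Phi(U)-\Phi(U')\|_F\le2\sqrt m\,L(\|U-U'\|_F+\varepsilon).
$$
Restrict $\Phi$ to a maximal $\varepsilon$-separated set in the Frobenius metric and extend it by Kirszbraun's theorem. The extension is $4\sqrt mL$-Lipschitz and lies within $8\sqrt mL\varepsilon$ of $\Phi$.

A real 1-Lipschitz function of $U$ has variance $O(1/q)$, by concentration on $SO(q)$ [15, Ch. 5]. Summing over the at most $2sm$ entries bounds the left side of (A9) by $O\{mL^2(\varepsilon^2+sm/q)\}$. This proves the claim.

We have
$$
\bar F^\top\bar F=\mathbb E\,\Phi^\top\Phi-\mathbb E(\Phi-\mathbb E\Phi)^\top(\Phi-\mathbb E\Phi),
$$
so $\bar F$ satisfies (A1) for large $m$. Moreover, $\bar F(OM)=\bar F(M)$, because $UO$ has the law of $U$. Together with (A7) and $L\varepsilon\le e^{-m^2}$, this gives (A2). Lemma 3 completes the proof of (i).

(ii) The inverse in (2) has norm at most one. Hence, in either norm,
$$
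\|\Gamma-\Gamma'\|\lesssim\|K-K'\|+\big\||K|-|K'|\big\|+\big\||J|-|J'|\big\|. \tag{A10}
$$
For projectors of rank $s$, each of $J$ and $K$ has at most $2s+1$ distinct eigenvalues. Both change by $O(\varepsilon)$, so Lemma 2(a) and (b) give the result. ∎

### A.4 Proof of Theorem 2

We first extend the projectors in (3) smoothly. Fix $\chi\in C_c^\infty$ with values in $[0,1]$, equal to zero on $(-\infty,\kappa^{-2}/4]$ and to one on $[\kappa^{-2}/2,2\kappa^2]$. For any pair $M=(M_1,M_2)$ of matrices of equal size, define
$$
T_k=\chi(M_k^\top M_k),\qquad R_k=\chi(T_kT_{3-k}T_k),\qquad P_k=\chi(M_kR_kM_k^\top).
$$
Define $\mathcal C(M)$ and $\mathcal C_k(M)$ by (2) and (3). On $\mathcal A$ these definitions agree with the earlier ones.

Let $\Psi$ denote any of the four maps
$$
P_1-P_2,\qquad P_1+P_2-I,\qquad R_1-R_2,\qquad R_1+R_2-I,
$$
and let $\dot\Psi_M$ be its derivative at $M$. By Lemma 1 and the chain rule, on the ball $\|M\|\le2\kappa$,
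$$
\Psi(M+Z)=\Psi(M)+\dot\Psi_MZ+O(\|Z\|^2),\qquad
\|\dot\Psi_MZ\|\lesssim\|Z\|,\qquad\|\dot\Psi_MZ\|_F\lesssim\|Z\|_F. \tag{A11}
$$

Suppose that the matrices in $M$ and $M'$ have rank $r$ and nonzero singular values in $[1/2,2\kappa]$. Then $\|M-M'\|_F\le\sqrt{2r}\|M-M'\|$ and $\|\bar M\|\lesssim r^{-1/2}$. It follows that $\|\bar M-\bar M'\|\lesssim r^{-1/2}\|M-M'\|$ in either norm. By (A10) and (A11),
$$
\sqrt r\,\|\mathcal C(M)-\mathcal C(M')\|\lesssim\|M-M'\|+\sum_\Psi\big\||\Psi(M)|-|\Psi(M')|\big\|. \tag{A12}
$$
The absolute value is 1-Lipschitz on symmetric matrices in the Frobenius norm, so also
$$
\|\mathcal C(M)-\mathcal C(M')\|_F\lesssim r^{-1/2}\|M-M'\|_F\lesssim\|M-M'\|. \tag{A13}
$$
Part (i) follows from (A11)–(A13) and Lemma 2.

For (ii), use Setup 1 with $\|Q-Q'\|\le t=\varepsilon/2$. By (4) and (5), both $A$ and $\mathcal C_k(A)$ change by at most $\varepsilon$, while
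$$
\sqrt r\,\|\mathcal C(A)-\mathcal C(A')\|\ge a_0\big(\|\mathcal S_0(Q)-\mathcal S_0(Q')\|-t\big).
$$
If $\ell(\varepsilon)$ exceeds a large constant, choose $Q,Q'$ by the equivariant case of Theorem 1(i), in dimension $r$ and at scale $t$.

Otherwise take $Q_1=Q_2$ and $Q_1'=Q_2'$, where $Q_1'$ is obtained by rotating one column of $Q_1$ through angle $t$ out of $\operatorname{colsp}(Q_1)$. Then $\mathcal S_0(Q)=Q_1$ and $\mathcal S_0(Q')=Q_1'$. Projecting (4) onto $\operatorname{colsp}(VQ_1')^\perp$ gives the lower bound $a_0\sin t\gtrsim\varepsilon\ell(\varepsilon)$. ∎

### A.5 Proof of Theorem 3(i) and (iii)

Fix $u\ge1$ and put $\varepsilon=u\delta$. We show that, with probability $1-O(e^{-u})$, the error in (i) is $O(u\delta_*)$ and those in (iii) are $O(u\delta)$. Integration over $u$ then gives the expectations. Because of the truncation, we may assume that $\varepsilon$ is below a small constant. By (III), $4r\le n\wedge p$ and $\lambda^{-1/2}\lesssim\varepsilon$.

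Let $G$ be the sample matrix of $g$, let $W=GG^\top/n-I$, and let $\Pi_1$ project onto $\operatorname{colsp}[A_1,A_2]$. Standard bounds for Gaussian matrices and sample covariances [16, Ch. 4] give, with probability $1-O(e^{-u})$,
$$
\|W\|\lesssim\varepsilon,\qquad\|E_k\|\lesssim\varepsilon\sqrt{n\lambda},\qquad\|\Pi_1E_kG^\top/n\|\le\gamma+O(\varepsilon). \tag{A14}
$$
The last bound uses the sample covariance of $(g,\Pi_1e_k)$, which lies in a space of dimension at most $4r$.

Work on this event. Put
$$
H=(I+W)^{1/2},\qquad U=H^{-1}G/\sqrt n,\qquad\widetilde Y_k=Y_k/\sqrt{n\lambda},\qquad\widehat M_k=\widehat X_k/\sqrt{n\lambda}.
$$
The rows of $U$ are orthonormal, and $\widetilde Y=AU+Z$ with
$$
Z_k=A_k(H-I)U+E_k/\sqrt{n\lambda}=O(\varepsilon).
$$

*Step 1: the estimator in closed form.* We have $\sigma_j(Y_k)\le\|E_k\|$ for $j>r$, and $np-nr-pr\ge np/2$. Hence $\tau_kp\le2\|E_k\|^2$. So $\widehat M_k$ is within $O(\varepsilon^2)$ of the rank-$r$ truncation of $\widetilde Y_k$, and $\|\widehat M-AU\|\lesssim\varepsilon$.

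By Weyl's inequality and Lemma 1, every eigenvalue to which $\chi$ is applied at $\widehat M$ or $\widetilde Y$ lies where $\chi$ is constant. Consequently, $T_k(\widehat M)=T_k(\widetilde Y)$ projects onto the row space of $\widehat X_k$. Likewise, $R_k(\widehat M)=R_k(\widetilde Y)$ projects onto its top $s$ sample canonical variables. Finally, $P_k(\widehat M)=P_k(\widetilde Y)+O(\varepsilon^2)$ projects onto the span of their loadings.

Proposition 1, applied to the sample, gives $\widehat C=\sqrt n\,\mathcal C(\widehat M)$ and $\widehat C_k=\sqrt{n\lambda}\,\mathcal C_k(\widehat M)$. On the other hand, $C=\sqrt n\,\mathcal C(A)HU$ and $\mathcal C(A)U=\mathcal C(AU)$. By (A11), (A12) and Lemma 2,
$$
\operatorname{err}(\widehat C)\lesssim\varepsilon+\varepsilon^2\ell(\varepsilon)+\sum_\Psi\|\mathcal D_{\Psi(AU)}\dot\Psi_{AU}Z\|. \tag{A15}
$$

*Step 2: reduction to the signal spaces.* Let $\Pi_2=U^\top U$. Put $i=1$ if $\Psi$ is built from the $P_k$, and $i=2$ if it is built from the $R_k$. For $O_j\in\{I,2\Pi_j-I\}$, $j=1,2$, we have
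$$
\Psi(O_1MO_2)=O_i\Psi(M)O_i,\qquad O_1AUO_2=AU .
$$
Differentiate at $AU$ and average over the four choices. With $Z'=\dot\Psi_{AU}Z$, the result is
$$
Z'-\dot\Psi_{AU}(\Pi_1Z\Pi_2)=\Pi_iZ'(I-\Pi_i)+(I-\Pi_i)Z'\Pi_i .
$$
On the range of $I-\Pi_i$, the matrix $\Psi(AU)$ acts as $0$ or $-1$. By Lemma 2(c), the right side therefore contributes only $O(\varepsilon)$ to (A15). Since $U^\top$ is an isometric embedding,
$$
\|\mathcal D_{\Psi(AU)}\dot\Psi_{AU}Z\|\le\|\mathcal L(\Pi_1ZU^\top)\|+O(\varepsilon),\qquad\mathcal L=\mathcal D_{\Psi(A)}\dot\Psi_A .
$$
The linear map $\mathcal L$ is nonrandom. Its norm is $O(1)$ for the Frobenius norm and $O(\ell(\varepsilon))$ for the spectral norm. By (A14),
$$
\Pi_1Z_kU^\top=A_k(H-I)+\lambda^{-1/2}(\Pi_1E_kG^\top/n)H^{-1}=\tfrac12A_kW+O(\gamma\lambda^{-1/2}+\varepsilon^2).
$$

*Step 3: the fluctuation is not amplified.* The symmetric matrix $\mathcal L(AW)$ is supported on a fixed space of dimension at most $2r$, namely the range of $\Pi_1$ or $\mathbb R^{2r}$. For a unit vector $v$ in that space, $v^\top\mathcal L(AW)v=\operatorname{tr}(B_vW)$ for a nonrandom symmetric matrix with $\|B_v\|_F\lesssim1$.

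By Bernstein's inequality for Gaussian quadratic forms, this quantity is $O(\sqrt{x/n}+x/n)$ with probability at least $1-2e^{-x}$. Take a $1/4$-net of size at most $9^{2r}$ and $x=u+2r\log9$. Then $\|\mathcal L(AW)\|\lesssim\varepsilon$ with probability at least $1-2e^{-u}$.

Combining the three steps,
$$
\operatorname{err}(\widehat C)\lesssim\varepsilon+\ell(\varepsilon)(\gamma\lambda^{-1/2}+\varepsilon^2)\lesssim u\delta_*,
$$
because $\varepsilon\ell(\varepsilon)\lesssim1$ and $\ell(\varepsilon)\lesssim\ell(1/\lambda)$. This proves (i).

The first two claims of (iii) follow from (A13), $\|\widehat M-AU\|\lesssim\varepsilon$ and $\|H-I\|\lesssim\varepsilon$.

Suppose finally that the canonical correlations are at most $1-1/\kappa$. At both $AU$ and $\widehat M$, the nonzero eigenvalues of $R_1-R_2$ and $R_1+R_2-I$ then have modulus at least $1/(2\kappa)$. On these spectra, $|x|$ agrees with a fixed function in $C_c^\infty$. Lemma 1 and (A10) give $\|\mathcal C_k(\widehat M)-\mathcal C_k(AU)\|\lesssim\varepsilon$. Since $C_k=\sqrt{n\lambda}\,\mathcal C_k(A)HU$, this proves the claim for $\widehat C_k$, and that for $\widehat D_k$ follows by subtraction. ∎

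### A.6 Proof of Theorem 3(ii)

Let $G_0$ be the sample matrix of $\Xi g$ in Setup 1. By (4),
$$
\sqrt{r/n}\;C=a_0V\mathcal S_0(Q)\,G_0/\sqrt n. \tag{A16}
$$
By (III), $n/r$ exceeds a large constant. Hence a standard Gaussian matrix with $n$ columns and at most $r$ rows has all its singular values in $[\sqrt n/2,2\sqrt n]$ with probability at least $0.999$.

*The term $\delta$.* We use Birgé's form of Fano's lemma [17, Ch. 2]: if $m\ge2$ laws have pairwise Kullback–Leibler divergences at most $\frac12\log m$, then every test errs with probability at least $1/8$ under one of them. We also use that the unit sphere of $\mathbb R^q$ contains a $1/2$-separated set of size $m\ge2$ with $\log m\gtrsim q$.

Let $v_1,\dots,v_p$ be an orthonormal basis and let $t\le1/2$. In Setup 1, we take $Q_1=Q_2$ and arrange that
$$
VQ_1=V_w:=[\sqrt{1-t^2}\,v_1+tw,\ v_2,\dots,v_s],
$$
where $w$ ranges over such a separated set. There are two ways to do this.

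1. Fix $V=[v_1,\dots,v_r]$ and vary $Q_1$, with $w\in\operatorname{span}(v_{s+1},\dots,v_r)$. Here $q\ge r/2$. The covariance of $(f_1,f_2)$ has spectrum in $[1/2,3/2]$ and varies by $O(t)$ in the Frobenius norm. By data processing, the divergences are $O(nt^2)$, so we may take $t\asymp\sqrt{r/n}$.

2. Fix $Q_1=[I_s;0]$ and vary the first column of $V$, with $w\in\operatorname{span}(v_{r+1},\dots,v_p)$. Here $q\ge p/2$. Conditioning on $G$ bounds the divergences by $4n\lambda t^2$, so we may take $t\asymp\sqrt{p/(n\lambda)}$.

Under $w$, the quantity $\sqrt{r/n}\,\|(I-V_{w'}V_{w'}^\top)C\|$ vanishes for $w'=w$. For $w'\ne w$ we have $\|(I-V_{w'}V_{w'}^\top)V_w\|\ge t/\sqrt8$. By (A16), the quantity is then at least $a_0t/6$ whenever $\sigma_s(G_0)\ge\sqrt n/2$.

On that event, the test that minimizes $\|(I-V_{w'}V_{w'}^\top)\widetilde C\|$ over $w'$ is correct if $\operatorname{err}(\widetilde C)<a_0t/12$. Hence $\operatorname{err}(\widetilde C)\ge a_0t/12$ with probability at least $0.12$ under some $w$. The two families together give the lower bound of order $\delta$.

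*The iterated logarithm.* If $\gamma\ell(1/\lambda)$ is below any fixed constant, then $\delta_*\lesssim\delta$ and we are done. Otherwise let $t=\gamma/(2\sqrt\lambda)$, so that $\ell(t)\gtrsim\ell(1/\lambda)$ is large. Theorem 1(i), in dimension $r$, gives aligned pairs with
$$
\|Q-Q'\|\le t,\qquad\|\mathcal S_0(Q)-\mathcal S_0(Q')\|\gtrsim\gamma\lambda^{-1/2}\ell(1/\lambda).
$$
Use $Q$ in Setup 1 and $Q'$ in Setup 2. The observations have the same law, so the two models can be coupled to produce identical $(Y_1,Y_2)$. Under this coupling,
$$
f_k-f_k'=\lambda^{-1/2}V^\top(e_k'-e_k).
$$

With probability at least $0.99$, the singular-value bounds above hold for $G_0$ and for the sample matrices of $f_k$, $V^\top e_k$ and $V^\top e_k'$, $k=1,2$. Since $\Xi g=(Q_1^\top f_1+Q_2^\top f_2)/\sqrt3$ and $t\le\lambda^{-1/2}$, we then have $\|G_0-G_0'\|\lesssim\sqrt{n/\lambda}$. By (A16),
$$
\sqrt{r/n}\,\|C-C'\|\ge\frac{a_0}2\|\mathcal S_0(Q)-\mathcal S_0(Q')\|-O(\lambda^{-1/2})\gtrsim\gamma\lambda^{-1/2}\ell(1/\lambda),
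$$
where the last step uses that $\gamma\ell(1/\lambda)$ is large.

Any estimator takes the same value in the two coupled models. By the triangle inequality and (III), its risk is at least of order $\gamma\lambda^{-1/2}\ell(1/\lambda)$ in one of them. Together with the first part, this gives the lower bound of order $\delta_*$. All models used have the additional properties listed in (ii). ∎
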